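# Discovering the Parameter-Sharing of Any Permutation Group from a Noisy Random Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

An equivariant layer ties its weights along the orbits of a group. We ask when these ties can be recovered if the group is unknown. In our model an arbitrary permutation group acts in the same way on the $n$ inputs and $n$ outputs of a linear layer. The $d$ free weights are independent standard Gaussians, and the layer is observed in Gaussian noise of known variance $\sigma^2$. We prove that a single estimator achieves partition distance $o(n^2)$ for every group, provided $\sigma^4$ is below $n^3/(d+n)$ by a polylogarithmic factor. Up to that factor, the threshold is optimal for every nontrivial group convolution with unknown neuron order, and in the worst case over groups whenever $d\to\infty$. We also give algorithms that work for every group. They take quasi-polynomial time at constant noise, and polynomial time when $\sigma\le n^{-\delta}$ for a fixed $\delta>0$. Sharing schemes that do not come from a group can require $\sigma\le n^{-2+o(1)}$.

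## 1 INTRODUCTION

Convolutions, set layers and many other architectures arise by tying the weights of a dense layer along the orbits of a permutation group (Ravanbakhsh et al., 2017). Yeh et al. (2022) proposed to discover an unknown symmetry by learning these ties, and to measure success by the partition distance to the true sharing scheme. Their experiments recover small schemes fully and larger ones partly. Their statistical analysis concerns mean squared error, and leaves open when the scheme itself can be recovered and at what computational cost.

The difficulty is that a layer may have order $n^2$ distinct weights, all of constant size. Unless the noise is tiny, every weight is indistinguishable in value from many unrelated ones.

We show that group structure overcomes this. Two weights tied by a group have the same surroundings: the small submatrices through them have the same distribution. For random weights we prove an approximate converse that holds for every permutation group.

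**Contributions.** All results concern a square linear layer with the same action on both sides and independent Gaussian free weights. Recovery means expected partition distance $o(n^2)$.

1. We prove recovery for every group up to $\sigma^4=n^3/((d+n)\,\mathrm{polylog}\,n)$, without knowledge of the group or of $d$.
2. We prove a converse for each individual group. It matches up to logarithms when the clusters of tied weights have size between $2$ and $O(n^2/d)$, and each occupies a vanishing fraction of every row and column.
3. We give a quasi-polynomial algorithm for constant noise and a polynomial one for polynomially small noise. Both work for every group.

## 2 RELATED WORK

**Learning Equivariance.** Zhou et al. (2021) and Yeh et al. (2022) learn sharing patterns by gradient methods. Soleymani et al. (2026) identify a subgroup of a known finite group in regression, with bounds that depend on an additional problem parameter. Tahmasebi and Weber (2026) select among candidate symmetries of a dynamical system under a distinguishability condition. We know of no earlier partition-distance guarantee that is uniform over all permutation groups. Our target is the scheme, not the group. Computing the full symmetry group of a given architecture is as hard as graph isomorphism (Hume et al., 2026).

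**Hidden Permutations.** The closest results concern specific structures. Matching two correlated Gaussian matrices resembles our problem for a group of order two. Its sharp threshold is known (Wu et al., 2022), and it takes polynomial time at constant correlation (Ding and Li, 2022). Related models include multi-graph alignment (Vassaux and Massoulié, 2025), block models (Gao et al., 2015) and seriation (Even et al., 2025). These results are sharper than ours in their own settings, where the type of structure is known in advance. Claim 5 below is a robust relative of the theorem that almost all Cayley digraphs have no extra automorphisms (Morris and Spiga, 2021).

**Techniques.** Enumerating the images of a small sample goes back to Arora et al. (2002), and small subgraphs serve as signatures in Barak et al. (2019). We round by correlated sampling (Kleinberg and Tardos, 2002). Our count of schemes is the standard few-generators argument, analogous to the Babai–Sós bound discussed by Xia and Zheng (2026). The converse combines the martingale of Maurey (1979) with the information bound of Xu and Raginsky (2017).

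## 3 PRELIMINARIES

**Sharing Schemes.** A *scheme* is a partition of the entries $[n]^2$ into *clusters*. A group $G\le S_n$ acts by $g(x,y)=(gx,gy)$, and its orbits on $[n]^2$ form a scheme $\mathcal P_G$. We call such schemes *group-induced*. A matrix is $G$-equivariant exactly when it is constant on these clusters.

We write $c(e)$ for the cluster of the entry $e$, and $d$ for the number of clusters. Thus $d$ is the rank of the assignment matrix of Yeh et al. From now on, *orbit* means an orbit of $G$ on $[n]$.

**Gaussian Data.** We observe

$$Y=W+\sigma Z,\qquad W_e=\psi_{c(e)},\tag{1}$$

where all $\psi_c$ and $Z_e$ are independent standard Gaussians and $\sigma>0$ is known. This is the shared-means model of Yeh et al. with random means. The average of $N$ samples with noise variance $\sigma_0^2$ has $\sigma^2=\sigma_0^2/N$.

**Partition Distance.** The metric $PD(\mathcal P,\mathcal Q)$ is the least number of entries whose deletion makes the two schemes coincide. Equivalently, it is the least number that must change cluster (Gusfield, 2002).

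Logarithms are natural, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $TV$ is total variation distance. Running times count real arithmetic operations.

## 4 EQUIVARIANCE DISCOVERY FOR ARBITRARY GROUPS

For a scheme $\mathcal Q$ with $d_{\mathcal Q}$ clusters, let $\Pi_{\mathcal Q}$ average a matrix over each cluster. Put $t_0=5n\log^2n$ and

$$R(\mathcal Q)=\|Y-\Pi_{\mathcal Q}Y\|^2-\sigma^2(n^2-d_{\mathcal Q}),\qquad \mathrm{pen}(\mathcal Q)=\sigma^2\big(2\sqrt{d_{\mathcal Q}t_0}+7t_0\big).$$

Let $h(\mathcal Q)$ be the average, over off-diagonal entries, of the logarithm of the size of their cluster. Our estimator shares as much as the data permit:

$$\hat{\mathcal P}\in\arg\max\big\{h(\mathcal Q):\ \mathcal Q\text{ group-induced},\ R(\mathcal Q)+\mathrm{pen}(\mathcal Q)\le\tau^2n^2\big\}.\tag{2}$$

The tolerance $\tau=1/\mathrm{polylog}\,n$ is fixed in (5). If no scheme is feasible, the output is arbitrary.

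### 4.1 The Noise Threshold

> **Claim 1 (Recovery).** For each $a>0$ there are $C$ and $n_0$ such that, for all $n\ge n_0$ and every $G\le S_n$, in model (1),
> $$\sigma^4\le\frac{n^3}{(d+n)\log^Cn}\quad\Longrightarrow\quad\mathbb E\,PD(\hat{\mathcal P},\mathcal P_G)\le\frac{n^2}{\log^an}.$$

The proof is in Appendix C.

For the converse we reveal $G$ to the learner and hide only the order of the neurons. Let $\pi\in S_n$ be uniform, and generate (1) from the relabelled scheme $\pi\mathcal P_G$. Without data, the best possible error is

$$\mathrm{blind}(G)=\min_{\mathcal Q}\mathbb E\,PD(\mathcal Q,\pi\mathcal P_G).$$

> **Claim 2 (Converse).** Let $G\le S_n$ have largest cluster size $m$. Every estimator $\hat{\mathcal Q}$ satisfies
> $$\mathbb E\,PD(\hat{\mathcal Q},\pi\mathcal P_G)\ge\mathrm{blind}(G)-2n^2\Big(\frac{n\min(m,n)}{\sigma^4}\Big)^{1/4}.$$
> If every cluster has at least two entries, and the largest number of entries of a cluster in one row or column is $o(n)$, then $\mathrm{blind}(G)\ge(1/4-o(1))n^2$.

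The proof is in Appendix D. When $m=O(n^2/d)$ we have $n\min(m,n)=O(n^3/(d+n))$, so the two claims meet. We give two consequences, each up to polylogarithmic factors.

**Every Group Convolution.** Let any group of order $m\ge2$ act freely. The layer is then a group convolution with $n/m$ channels, and $d=n^2/m$. Its threshold is $\sigma^4\approx nm$, whatever the structure of the group.

**Every Growing Rank.** Let $d\to\infty$ with $d\le n^2$. Split $[n]$ into $b=\lfloor\sqrt d/2\rfloor$ nearly equal parts, and let $G$ consist of all permutations that preserve each part. This group has $b^2+b\le d$ clusters, each of size $O(n^2/d)$, and it satisfies the conditions of Claim 2. Hence the worst-case threshold over groups with at most $d$ clusters is $\sigma^4\approx n^3/(d+n)$.

The restriction to group-induced schemes is essential.

> **Claim 3 (Unstructured sharing).** Fix $\delta\in(0,1)$ and let $n$ be even. Generate (1) from a uniformly random partition $\mathcal P$ of $[n]^2$ into pairs. If $\sigma\ge n^{-2+2\delta}$, every estimator has $\mathbb E\,PD(\hat{\mathcal Q},\mathcal P)\ge(\delta^2/8-o(1))n^2$.

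The proof is in Appendix E. A free action of a group of order two also partitions the entries into pairs, yet it tolerates $\sigma=n^{1/4-o(1)}$. The admissible noise variances differ by a factor of at least $n^{9/2-o(1)}$.

### 4.2 Computational Considerations

Program (2) is an exhaustive search. At lower noise it can be replaced by faster algorithms.

> **Claim 4 (Algorithms).** The following randomized algorithms do not know $G$. Their guarantees hold for all sufficiently large $n$, uniformly over $G\le S_n$.
>
> (a) For each $a>0$ there is $C$ such that, if $\sigma^4\le n/\log^Cn$, expected partition distance at most $n^2/\log^an$ is achieved in time $\exp((1+\sigma^4)\log^Cn)$.
>
> (b) For each $\delta\in(0,1]$ there is $\gamma>0$ such that, if $\sigma\le n^{-\delta}$, expected partition distance at most $n^{2-\gamma}$ is achieved in time $n^{O(1/\delta)}$. This holds for any noise, even noise depending on $W$, that satisfies $n^{-2}\sum_e\mathbb E|Y_e-W_e|\le n^{-\delta}$.

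The algorithms and their analysis are in Appendix F.

### 4.3 Patches Identify Clusters

All our positive results rest on one statement. Give each cluster a colour $\varphi(c)$, which will later be its rounded weight. The *patch* of a tuple $z$ of neurons is

$$\Phi(z)=\big(\varphi(c(z_i,z_j))\big)_{i\ne j}.$$

Let $F_c$ be the law of $\Phi(x,y,z_3,\dots,z_{k+1})$, where $(x,y)\in c$ and the other points are independent and uniform. By $G$-invariance, this law does not depend on the choice of $(x,y)$.

> **Claim 5 (Separation).** Let $G\le S_n$, let $k\ge2$ be even, and let $0<\theta<1$. Suppose the colours are independent, and each takes any given value with probability at most $\Delta\le\theta^3$. Put $\kappa=\log n/\log(1/\Delta)$. Let $\beta$ be either
> $$\beta_1=\frac{36\kappa}{k-1}+k^2\theta,\qquad\text{or, if }k\ge72\kappa,\qquad\beta_2=(k^4\theta)^{4/k^2}.$$
> Then one can discard clusters covering an expected fraction at most $8\sqrt\beta+n^{-k}$ of the entries, so that any two remaining clusters $c\ne c'$ satisfy $TV(F_c,F_{c'})>\theta$.

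*Proof sketch.* There are only $n^k$ tuples of length $k$, while a patch has about $k^2$ entries. So two tuples with the same patch cannot differ in many distinct clusters. A large set of confusable clusters would force such a pair to exist. Clusters that repeat within a patch need a separate argument. Appendix A gives the complete proof.

## 5 CONCLUSION

For a random equivariant linear layer, the number of free weights determines a noise level below which the sharing scheme of any permutation group can be discovered. This level is optimal up to logarithms in the cases described in Section 4.1. Local statistics suffice at constant noise, and they give a polynomial-time algorithm at polynomially small noise.

**Limitations.** Recovery is approximate, the weights are random, and the exponents in our bounds are large. We do not know whether polynomial time suffices for all groups at constant noise. Different actions on inputs and outputs need further assumptions. For example, if all rows are constant, any partition of the rows comes from a group, and the unstructured problem reappears.

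# APPENDIX

Appendix A proves Claim 5, and Appendix B derives the tools needed to apply it. Appendices C–F prove Claims 1–4.

## A Proof of Claim 5

The *density* of a set of entries is its size divided by $n^2$. Each cluster lies in a *block* $X\times X'$, where $X,X'$ are orbits. It has the same number of entries in every row of that block, and likewise in every column. We may assume $\beta<1$. Then $\beta\ge4\theta$ for either choice of $\beta$.

**Step 1: equal patches differ in few clusters.** Fix $z,z'\in[n]^k$. Form a graph on the clusters by joining $c(z_i,z_j)$ to $c(z'_i,z'_j)$ whenever $i\ne j$ and these clusters differ.

If at least $6\kappa k$ vertices are non-isolated, the graph contains a forest with at least $3\kappa k$ edges. The equality $\Phi(z)=\Phi(z')$ forces equal colours along every edge, so it has probability at most $\Delta^{3\kappa k}=n^{-3k}$. Let $\mathcal E$ be the event that no such pair has equal patches. A union bound gives $\Pr(\mathcal E)\ge1-n^{-k}$.

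For fixed colours, draw $z$ uniformly from $[n]^k$, and draw $z'$ uniformly among the tuples with the same patch. Then $z'$ is also uniform. Call the position $(i,j)$ *uncertain* for $z$ if

$$\Pr\big(c(z'_i,z'_j)\ne c(z_i,z_j)\mid z\big)\ge1/3.$$

On $\mathcal E$, fewer than $6\kappa k$ of any set of positions carrying distinct clusters can change between $z$ and $z'$. Taking expectations over $z'$ gives, on $\mathcal E$ and for every $z$,

$$\text{the uncertain positions carry fewer than }18\kappa k\text{ distinct clusters.}\tag{3}$$

Call a union $B$ of clusters *ambiguous* if

$$\Pr\big((z_1,z_2)\in B\text{ and }(1,2)\text{ is not uncertain}\big)\le2\theta.$$

By symmetry the same bound then holds at every position. Any union of clusters contained in an ambiguous set is ambiguous.

**Step 2: thin ambiguous sets are small.** Call a cluster *thin* if it has at most $\theta n$ entries in each row and column. We show that, on $\mathcal E$, an ambiguous union $B$ of thin clusters has density $b\le\beta$.

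Consider only positions with $i<j$. Given that one position carries a thin cluster, any other fixed position carries the same cluster with probability at most $\theta$. This is because the second position involves a new independent point.

For $\beta_1$, count the positions that lie in $B$, are uncertain, and carry a cluster found at no other position. The expected count is at least $\binom k2\big(b-2\theta-\binom k2\theta\big)$. By (3) it is below $18\kappa k$. Hence $b\le\beta_1$.

For $\beta_2$, let $s=k/2$. Applying Jensen's inequality twice, the $s^2$ positions with $i\le s<j$ all lie in $B$ with probability

$$\mathbb E_{x_1,\dots,x_s}\Big(\mathbb E_y\prod_i1_B(x_i,y)\Big)^s\ge\Big(\mathbb E_y\big(\mathbb E_x1_B(x,y)\big)^s\Big)^s\ge b^{s^2}.$$

Since $s^2\ge18\kappa k$, (3) shows that in this event some position is not uncertain or two positions carry the same cluster. Therefore $b^{s^2}\le2\theta s^2+\theta s^4\le k^4\theta$, and $b\le\beta_2$.

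**Step 3: close laws cause ambiguity.** Call two clusters *close* if the laws of $\Phi(z)$, conditioned on $(z_1,z_2)$ lying in each, are within total variation distance $\theta$. Define close orbits in the same way, conditioning on $z_1$. Let $B_0$ be the union of the clusters that are close to another cluster of at least their size. Let $U$ be the corresponding union of orbits.

Take $c\subseteq B_0$ and such a partner $c'$, with conditional laws $f$ and $f'$. The set $\{f'<f/2\}$ has $f$-measure at most $2\theta$. For a patch outside this set, the posterior probability of $c$ is at most $2/3$, because $|c'|\ge|c|$. So $B_0$ is ambiguous.

The same argument shows that $U\times[n]$ is ambiguous, since changing the orbit of $z_1$ changes the cluster at $(1,2)$.

**Step 4: $U$ is small.** Split $U$ into the union $U_1$ of its orbits of size at most $\theta n$, and the remainder $U_2$. All clusters in $U_1\times U_1$ are thin. Hence $|U_1|^2/n^2\le\beta$ on $\mathcal E$.

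Call a cluster *big* if its density exceeds $\theta^2$. There are at most $\theta^{-2}$ big clusters, and each cluster in $U_2\times U_2$ is thin or big. For fixed colours, let $p$ be the probability that $c(z_1,z_2)$ is big and differs from $c(z'_1,z'_2)$.

For a given big cluster $c$, this event requires the uniform entry $(z'_1,z'_2)$ to lie in another cluster with the colour of $c$. Averaged over the colours, that has probability at most $\Delta$. Thus $\mathbb Ep\le\Delta/\theta^2\le\theta$.

The position $(1,2)$ is uncertain and carries a big cluster with probability at most $3p$. As $U_2\times U_2$ is ambiguous, $|U_2|^2/n^2\le\beta+2\theta+3p$ on $\mathcal E$. By Jensen's inequality,

$$\mathbb E\big[1_{\mathcal E}|U|/n\big]\le2\sqrt{\beta+5\theta}\le3\sqrt\beta.$$

**Step 5: discarding.** If $\mathcal E$ fails, discard everything. Otherwise discard:

- the clusters whose rows or columns lie in $U$;
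- the thin clusters in $B_0$;
- each non-thin cluster that shares its colour with another non-thin cluster of its block.

A block has at most $2/\theta$ non-thin clusters. So the last kind has expected density at most $2\Delta/\theta\le2\theta$. The total expected density is at most

$$n^{-k}+6\sqrt\beta+\beta+2\theta\le n^{-k}+8\sqrt\beta.$$

Suppose that $c\ne c'$ both remain, with $|c|\le|c'|$ and $TV(F_c,F_{c'})\le\theta$. Deleting the second of the $k+1$ points shows that their row orbits are equal or close. Neither orbit lies in $U$, so they are equal. Deleting the first point gives the same conclusion for columns. Hence $c$ and $c'$ lie in one block.

Deleting the last point shows that $c\subseteq B_0$, so $c$ is not thin. Neither is $c'$, which is at least as large and lies in the same block. Since $\theta<1$, the two clusters have the same colour. They were therefore discarded, a contradiction. ∎

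## B Auxiliary Results

**Gaussian Tails.** For a fixed vector $v$, a fixed linear map $L$ and $t>0$, each of the following holds with probability at least $1-2e^{-t}$:

$$|\langle v,Z\rangle|\le\|v\|\sqrt{2t},\qquad\big|\|LZ\|^2-\|L\|^2\big|\le2\|L\|_{\mathrm{op}}^2\big(\sqrt{t\,\mathrm{rk}L}+t\big).\tag{4}$$

The second follows from Lemma 1 of Laurent and Massart (2000).

**Parameters.** Given $a>0$, set

$$\eta=(\log n)^{-2a-2},\quad k=2\lceil\eta^{-2}\log n\rceil,\quad\theta=\frac{\eta^2}{k^2},\quad\Delta=\theta^3,\quad\tau=\frac{\eta\theta\Delta}{k^2}.\tag{5}$$

Each of these is of the order of a fixed power of $\log n$. For large $n$ we have $\kappa\le\log n$, and so $\beta_1\le37\eta^2$.

**Rounding.** For $u$ uniform on $[0,\Delta)$, round a number $w$ to $\lfloor(w+u)/\Delta\rfloor$. Two numbers $w,w'$ round differently with probability at most $|w-w'|/\Delta$. For each fixed $u$, the rounded weights $\psi_c$ satisfy the hypothesis of Claim 5.

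**Local Couplings.** Let $(z,z')$ be a random pair of tuples of equal length, each consisting of distinct points. Write $e=(z_1,z_2)$ and $e'=(z'_1,z'_2)$. We call the pair a *local coupling* if:

- $e$ and $e'$ are each uniform on the off-diagonal entries;
- given $(e,e')$, each of $z$ and $z'$ is uniform among the tuples of distinct points extending its first two points.

Let $H\le S_n$ be any group, and take $z$ and $g\in H$ independent and uniform. Then $(z,gz)$ is a local coupling, and $e'$ given $e$ is uniform on the $\mathcal P_H$-cluster of $e$.

**Lemma 1.** *Use the parameters (5). There is a function $\xi(W)$ with $\mathbb E\xi=O(\eta)$ such that the following holds for each fixed $W$. Every local coupling of length $k+1$ with*

$$\mathbb E|W_{z_iz_j}-W_{z'_iz'_j}|\le3\tau\quad\text{for all }i\ne j$$

*satisfies $\Pr(c(e)\ne c(e'))\le\xi(W)$.*

*Proof.* Colour the clusters by their rounded weights. Let $D(W,u)$ be the density discarded in Claim 5, so that $\mathbb ED=O(\eta)$.

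Given $(e,e')$, the law of $\Phi(z)$ is within $k^2/n$ of $F_{c(e)}$. Indeed, $k^2/n$ bounds the probability that sampling with replacement repeats a point. The same holds for $z'$, so

$$TV(F_{c(e)},F_{c(e')})\le\Pr(\Phi(z)\ne\Phi(z')\mid e,e')+2k^2/n.$$

Averaged over $u$ and the coupling, the first term is at most $3k(k+1)\tau/\Delta\le6\eta\theta$.

If $c(e)\ne c(e')$, then one of these clusters is discarded or the left side exceeds $\theta$. By Markov's inequality, we may take

$$\xi(W)=4\,\mathbb E_uD(W,u)+6\eta+\frac{2k^2}{n\theta}.\qquad∎$$

**Correlated Sampling.** Attach independent standard exponential variables $T_\lambda$ to all possible labels $\lambda$. Give a finitely supported law $F$ the label $\arg\min_\lambda T_\lambda/F(\lambda)$, which has law $F$. Two laws $F,F'$ both receive a label $\lambda$ in their common support with probability

$$\Big(\sum_{\mu}\max\Big\{\frac{F(\mu)}{F(\lambda)},\frac{F'(\mu)}{F'(\lambda)}\Big\}\Big)^{-1}\ge\frac{\min\{F(\lambda),F'(\lambda)\}}{1+TV(F,F')}.$$

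Summing over $\lambda$ gives the upper bound below. The lower bound holds for any coupling.

$$TV(F,F')\le\Pr(\text{labels differ})\le2\,TV(F,F').\tag{6}$$

**Lemma 2.** *Let $(e,e')$ be a random pair of off-diagonal entries with $e$ uniform. Suppose that $\Pr(c(e)\ne c(e'))\le p$ and that the conditional entropy satisfies $\mathsf H(e'\mid e)\ge h(\mathcal P_G)-1/n$. Label each off-diagonal entry $e$ by correlated sampling from the law $M_e$ of $e'$ given $e$. Then any scheme that partitions these entries by label has expected distance $O(n^2\sqrt{p\log n+1/n})$ from $\mathcal P_G$.*

*Proof.* Let $U_e$ be the uniform law on $c(e)$. Let $\nu_e$ be the mixture of $U_e$, with weight $1-1/n$, and the uniform law on off-diagonal entries, with weight $1/n$.

The quantity $-\log\nu_e(e')$ is at most $\log|c(e)|+2/n$ when $e'\in c(e)$, and at most $3\log n$ always. Hence

$$\mathbb E\,KL(M_e\|\nu_e)\le-\mathsf H(e'\mid e)+h(\mathcal P_G)+2/n+3p\log n\le3/n+3p\log n.$$

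Pinsker's and Jensen's inequalities give $\mathbb E\,TV(M_e,U_e)=O(\sqrt{p\log n+1/n})$.

The labels of the laws $U_e$ reproduce $\mathcal P_G$ exactly off the diagonal. Delete the diagonal and all entries where $M_e$ and $U_e$ receive different labels, and apply (6). ∎

## C Proof of Claim 1

**Counting schemes.** Let $H\le G$, and let $V$ be the space of $H$-invariant matrices orthogonal to all $G$-invariant matrices. For $g\in G$, the compression of $g$ to $V$ has trace at least $2\dim(V\cap\mathrm{Fix}\,g)-\dim V$. The average of this trace over $G$ is zero. So adding a suitable element of $G$ to $H$ at least halves $\dim V$.

Starting from the trivial group, $\lfloor2\log_2n\rfloor+1$ elements therefore generate a group with the same scheme as $G$. For large $n$, there are thus at most $\exp(4n\log^2n)$ group-induced schemes.

**Estimating the residuals.** Condition on $W$, and put $r_{\mathcal Q}=\|W-\Pi_{\mathcal Q}W\|$. Then

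$$R(\mathcal Q)-r_{\mathcal Q}^2=2\sigma\langle W-\Pi_{\mathcal Q}W,Z\rangle-\sigma^2\big(\|\Pi_{\mathcal Q}Z\|^2-d_{\mathcal Q}\big)+\sigma^2\big(\|Z\|^2-n^2\big).$$

Apply (4) with $t=t_0$ to the first two terms, and take a union bound over group-induced schemes. The last term does not depend on $\mathcal Q$, so we apply (4) to it once, with $t=\log n$. This bounds it by $\sigma^2t_0$ in absolute value.

Since $2\sigma r\sqrt{2t_0}\le r^2/2+4\sigma^2t_0$, with probability $1-O(1/n)$ all group-induced schemes satisfy

$$|R(\mathcal Q)-r_{\mathcal Q}^2|\le r_{\mathcal Q}^2/2+\mathrm{pen}(\mathcal Q).\tag{7}$$

**Recovery.** Assume (7). We have $\mathrm{pen}(\mathcal P_G)=O(\sigma^2\sqrt{n(d+n)}\log^2n)$, which is at most $\tau^2n^2/2$ when $C$ is large enough. As $r_{\mathcal P_G}=0$, the true scheme is feasible in (2). Hence $h(\hat{\mathcal P})\ge h(\mathcal P_G)$. Feasibility of $\hat{\mathcal P}$ and (7) give $r_{\hat{\mathcal P}}^2\le2\tau^2n^2$.

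Write $\hat{\mathcal P}=\mathcal P_H$, and take the local coupling $(z,gz)$ with $g$ uniform in $H$. At each position,

$$\mathbb E(W_{z_iz_j}-W_{gz_i,gz_j})^2\le\frac{2r_{\hat{\mathcal P}}^2}{n(n-1)}\le(3\tau)^2.$$

Lemma 1 gives $\Pr(c(e)\ne c(e'))\le\xi(W)$. Moreover, $\mathsf H(e'\mid e)=h(\hat{\mathcal P})$, and the labels of Lemma 2 reproduce $\hat{\mathcal P}$ off the diagonal.

Apply Lemma 2, average over the data, and add the probability that (7) fails. We obtain

$$n^{-2}\,\mathbb E\,PD(\hat{\mathcal P},\mathcal P_G)=O\big(\sqrt{\eta\log n+1/n}\big)=o(\log^{-a}n).\qquad∎$$

## D Proof of Claim 2

Put $\lambda=n\min(m,n)/\sigma^4$. The first assertion is trivial for $\lambda>1$, so assume $\lambda\le1$.

**Information.** Given $\pi$, the observation is a centred Gaussian. Its covariance has one eigenvalue $\sigma^2+|c|$ for each cluster, and all other eigenvalues equal $\sigma^2$. Comparing with $\mathcal N(0,\sigma^2I)$ gives

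$$I(\pi;Y)\le\frac12\sum_c\Big(\frac{|c|}{\sigma^2}-\log\Big(1+\frac{|c|}{\sigma^2}\Big)\Big)\le\frac{n^2}2\min\Big\{\frac1{\sigma^2},\frac m{\sigma^4}\Big\}\le\frac{n\sqrt\lambda}2.$$

**Concentration.** Fix $\mathcal Q$ and let $f_{\mathcal Q}(\pi)=PD(\mathcal Q,\pi\mathcal P_G)$, with mean $\bar f_{\mathcal Q}\ge\mathrm{blind}(G)$. A transposition affects only two rows and two columns, so it changes $f_{\mathcal Q}$ by at most $4n$.

Reveal $\pi(1),\dots,\pi(n)$ in turn. Each martingale increment lies in an interval of length $4n$, so Hoeffding's lemma gives $\mathbb Ee^{s(\bar f_{\mathcal Q}-f_{\mathcal Q})}\le e^{2n^3s^2}$. The Donsker–Varadhan inequality and data processing then give

$$\mathbb E\big[\bar f_{\hat{\mathcal Q}}-f_{\hat{\mathcal Q}}(\pi)\big]\le\inf_{s>0}\frac{I(\pi;Y)+2n^3s^2}s\le2n^2\lambda^{1/4}.$$

This proves the first assertion.

**The blind error.** Let $v=o(n)$ bound the number of entries of a cluster in any row or column. For an off-diagonal cluster $c$, let $N_c$ count the ordered pairs $e,f\in c$ that are tied in $\pi\mathcal P_G$, where $f$ is neither $e$ nor its transpose.

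In each such pair, $f$ has an index outside $e$. Conditioning on the preimages of all the other indices shows that the pair is tied with probability at most $v/(n-3)$. So $\mathbb EN_c\le|c|^2v/(n-3)$.

Let $s_c=2$ if $c$ is closed under transposition, and $s_c=1$ otherwise. Suppose that $o_c$ entries of $c$ survive an optimal deletion for $PD(\mathcal P_G,\pi\mathcal P_G)$. They are all tied in $\pi\mathcal P_G$, so $o_c(o_c-s_c)\le N_c$. Hence $o_c\le s_c+\sqrt{N_c}$.

We have $s_c\le|c|/2$ unless $c=\{(x,y),(y,x)\}$. In that case $\{x,y\}$ is an orbit, so there are at most $n/2$ exceptions. Including the diagonal, the expected number of survivors is at most

$$n^2/2+2n+n^2\sqrt{v/(n-3)}=(1/2+o(1))n^2.$$

The triangle inequality for two independent relabellings now gives

$$2\,\mathrm{blind}(G)\ge\mathbb E\,PD(\mathcal P_G,\pi\mathcal P_G)\ge(1/2-o(1))n^2.\qquad∎$$

## E Proof of Claim 3

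Let $K=n^2$. Paired observations have correlation $\rho=1/(1+\sigma^2)$. Comparing with independent $\mathcal N(0,1+\sigma^2)$ entries gives

$$I(\mathcal P;Y)\le-\frac K4\log(1-\rho^2)\le\frac K4\log(1+\sigma^{-2})\le\frac{1-\delta}2K\log K+O(K).$$

A pairing within distance $\delta K/4$ of a fixed scheme is determined by the deleted entries and their partners. There are thus at most $2^KK^{\delta K/4}$ such pairings, out of $\exp(\frac12K\log K-O(K))$ in total. Fano's inequality gives

$$\Pr\big(PD(\hat{\mathcal Q},\mathcal P)\le\delta K/4\big)\le\frac{1-\delta}{1-\delta/2}+o(1)\le1-\frac\delta2+o(1).$$

The bound on the expectation follows. ∎

## F Proof of Claim 4

### F.1 Part (a)

Use the parameters (5), and set

$$\ell=1+\lceil4000(1+\sigma^4)\tau^{-4}\log n\rceil,\qquad M=\ell(\ell-1).$$

For large $C$ and $n$ we have $k+1\le\ell\le n$. For two $\ell$-tuples $z,z'$ of distinct points, define

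$$LY=(Y_{z_iz_j}-Y_{z'_iz'_j})_{i\ne j}.$$

This linear map has operator norm at most $2$ and rank at most $M$. Call the two tuples *matched* if $\|LY\|^2-\sigma^2\|L\|^2\le\tau^2M$.

**Algorithm.** Consider the local couplings of length $\ell$ that are supported on matched pairs and are invariant under simultaneous permutations of the $\ell$ coordinates. Maximize $\mathsf H(e'\mid e)$ over them to within $1/n$, and round as in Lemma 2. If there is no such coupling, output any scheme.

The constraints are linear in $n^{O(\ell)}$ variables. Up to an additive constant, the objective is a sum of at most $n^4$ terms $-x\log x$. Replace each term by a concave piecewise-linear approximation with error $n^{-6}$ and polynomially many pieces. This gives a linear program solvable in time $n^{O(\ell)}$, which is within the stated bound.

**Analysis.** Condition on $W$, and apply (4) with $t=3\ell\log n\le M$ to all pairs of tuples. With probability at least $1-4n^{-\ell}$, every pair satisfies

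$$\begin{aligned}\big|\|LY\|^2-\sigma^2\|L\|^2-\|LW\|^2\big|&\le4\sigma\|LW\|\sqrt{2t}+8\sigma^2(\sqrt{Mt}+t)\\&\le\tfrac12\|LW\|^2+32\sigma^2\sqrt{Mt}\\&\le\tfrac12\|LW\|^2+\tau^2M.\end{aligned}$$

On this event, every pair $(z,gz)$ with $g\in G$ is matched. The coupling defined by $G$ is therefore feasible, and the computed coupling has $\mathsf H(e'\mid e)\ge h(\mathcal P_G)-1/n$.

On the same event, every matched pair has $\|LW\|^2\le4\tau^2M$. By coordinate symmetry, the computed coupling satisfies $\mathbb E(W_{z_iz_j}-W_{z'_iz'_j})^2\le4\tau^2$ at each position. Its first $k+1$ coordinates form a local coupling, to which Lemma 1 applies. Lemma 2 then gives expected distance

$$O\big(n^2\sqrt{\eta\log n+1/n}\big)=o(n^2/\log^an).\qquad∎$$

### F.2 Part (b)

In place of (5), take $\Delta=n^{-\delta/2}$ and $\theta=n^{-\delta/6}$, so that $\kappa=2/\delta$. Let $k$ be the least even integer with $k\ge144/\delta$, and let $r=\lceil n^{\delta/4}\rceil$. Constants in the error bounds may depend on $\delta$.

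**Algorithm.**

1. Round all entries of $Y$ using one random shift $u$.
2. For each entry $e=(x,y)$, enumerate the tuples $(x,y,z_3,\dots,z_{k+1})$. Compute the law $\hat F_e$ of their patches in the rounded matrix.
3. Run $r$ independent rounds of correlated sampling on these laws.
4. Tie two entries when all $r$ of their labels agree.

The running time is $n^{O(k)}=n^{O(1/\delta)}$.

**Analysis.** Colour the clusters by rounding $W$ with the same shift. Give each cluster $r$ *ideal labels* by sampling from $F_c$ with the same exponential variables.

For a uniform entry $e$, each position of the tuple is a uniform entry. Hence

$$\mathbb E\,TV(\hat F_e,F_{c(e)})\le k(k+1)n^{-\delta}/\Delta=O(n^{-\delta/2}).$$

By (6), the expected fraction of entries with a label different from the ideal one is $O(n^{-\delta/4})$.

Apply Claim 5 with $\beta_2$. The discarded clusters have expected density $O(n^{-\delta/(3k^2)})$. By (6), any two remaining clusters have identical ideal labels with probability at most $(1-\theta)^r\le\exp(-n^{\delta/12})$. So, except with probability $n^4\exp(-n^{\delta/12})$, all remaining clusters have distinct sequences of ideal labels.

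In that case the output coincides with $\mathcal P_G$ once we delete the discarded clusters and the entries with a non-ideal label. This proves the claim with $\gamma=\delta/(4k^2)$. ∎
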